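# An o-minimal dichotomy for the strong convergence of inertial forward–backward splitting with finite-rank nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an inertial forward–backward algorithm, without any hybrid projection step, for a common solution of a split equilibrium problem, a monotone inclusion and finitely many fixed point problems in Hilbert spaces. The data are built from angle-bounded affine operators, arbitrary closed affine subspaces, and convex functions of finitely many linear measurements. We assume that a solution exists, that the inertial terms are summable, and that the step sizes stay in compact subsets of their usual ranges.

We prove strong convergence whenever the convex functions are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. This covers finite-dimensional second-order cone and semidefinite constraints, with no error bound or constraint qualification. In contrast, one exponential cone constraint in $\mathbb R^3$ destroys strong convergence for an explicit least squares problem. Hence an o-minimal structure guarantees strong convergence for this class if and only if it is polynomially bounded. For homogeneous quadratic problems we also characterize the finite-dimensional closed convex cones all of whose Cartesian powers guarantee strong convergence.

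**MSC:** 47H05; 47J25; 65K05; 90C25; 03C64

**Keywords:** Forward–backward splitting; Strong convergence; Split equilibrium problem; O-minimal structure; Exponential cone; Cyclic projections

## 1 Introduction

Splitting algorithms in Hilbert spaces converge weakly under mild assumptions, but they need not converge in norm. Counterexamples are known for the proximal point algorithm [13], for alternating projections [15] and for the Douglas–Rachford algorithm [9]. For this reason many algorithms are given a second version with a correction step.

Arfat et al. [1] follow this pattern for the common solution of a split equilibrium problem, a monotone inclusion and a family of demicontractive fixed point problems. They state weak convergence for an inertial forward–backward algorithm, and they add a shrinking projection step to obtain strong convergence. Their test problem consists of linear operators together with relaxed projections onto a half-line. Its natural infinite-dimensional analogue has an infinite-dimensional linear part, while every nonlinearity acts on finitely many measurements. Split problems with finitely many observations often have this form. We ask whether the correction step is needed for such problems.

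The classical positive results do not answer this question. They assume linearity, as in the theorems of Halperin [14] and Sakai [21], or oddness [3], or compactness or regularity [4]. Further results concern polyhedral cones [6], and a cone paired with an affine subspace of finite codimension [8]. Our problems need not be odd, and regularity already fails for two subspaces whose sum is not closed.

In finite dimension, semialgebraic and o-minimal geometry yields convergence and rates through Łojasiewicz-type inequalities [2, 7]. There the exponential cone is known to have unusual error bounds [17]. This approach is unavailable here, because a quadratic form whose operator has nonclosed range satisfies no such inequality.

Nevertheless, the answer is decided by the finite-dimensional geometry of the nonlinear part. Under the hypotheses of Section 3, and with angle-bounded linear parts, we prove the following.

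1. The uncorrected algorithm converges strongly if its finite-dimensional convex ingredients are definable in a polynomially bounded o-minimal structure (Theorem 3.3). Every semialgebraic convex set is allowed, whether or not it can be described by convex polynomials.
2. Strong convergence fails for a Gaussian multiplication operator with one exponential cone constraint (Example 4.1). Thus polynomial boundedness is necessary as well as sufficient (Theorem 4.2).
3. The obstruction is a finite pattern of points and valid inequalities, which we call a ladder. For homogeneous quadratic problems constrained by the powers of an arbitrary finite-dimensional closed convex cone, strong convergence always holds exactly when each power has ladders of bounded length (Theorem 4.3).

To the best of our knowledge, these results are new even for projection methods without inertia.

Several ideas have precedents. Bounding a squared displacement by a sum of one-step losses is the method of Sakai [21] and of Kirchheim, Kopecká and Müller [16] for subspaces. Our chains are approximate versions of the self-contracted curves studied in [11], and a ladder is a pattern in the slack operator of [12]. Lemma 2.3 is related to Pór's normal form for vector sequences [20]. Lemma 2.4 was suggested by the independence of value group and residue field in power-bounded theories [22].

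Section 2 contains the definitions and the main lemmas. Section 3 proves strong convergence, and Section 4 gives the counterexamples and characterizations. Section 5 treats feasibility problems, variational inequalities and convex minimization.

## 2 Preliminaries

All Hilbert spaces are real. We follow [5] for monotone operator theory. We write $J_A=(Id+A)^{-1}$, and $P_C$, $N_C$, $\iota_C$ for the projection, normal cone and indicator function of $C$. For a sequence $(\omega_k)$ we put $\omega(s,t)=\sum_{s\le k<t}\omega_k$.

An operator $B$ is *$\gamma$-ism* if $\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$ for all $x,y$. An operator $S$ with a fixed point is *$\kappa$-demicontractive*, where $0\le\kappa<1$, if
$$2\langle x-Sx,x-z\rangle\ge(1-\kappa)\|x-Sx\|^2\quad\text{for all }x\text{ and all }z\in Fix(S).$$
A bounded linear monotone operator $M$ is *angle-bounded* if $\langle Mx,y\rangle^2\le K\langle Mx,x\rangle\langle My,y\rangle$ for some $K$ and all $x,y$. Every self-adjoint positive semidefinite operator is angle-bounded.

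A *standard bifunction* on a nonempty closed convex set $C$ is a map $F:C\times C\to\mathbb R$ with the following properties:

- $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$;
- $F(x,\cdot)$ is convex and lower semicontinuous;
- $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$.

For $z\in C$ put
$$A_Fz=\{n: F(z,y)\ge\langle n,y-z\rangle\text{ for all }y\in C\},$$
and put $A_Fz=\emptyset$ otherwise. This operator is monotone, and its zero set is the set $EP(F)$ of equilibria. Its resolvent $J_{rA_F}$ is the usual resolvent $T_r^F$, which is everywhere defined [10]. Hence $A_F$ is maximal monotone.

Throughout, $\mathcal R$ is an o-minimal expansion of the real field [23], and *definable* means definable in $\mathcal R$ with parameters. The structure is *polynomially bounded* if every definable function $\mathbb R\to\mathbb R$ is $O(t^n)$ at $+\infty$ for some $n$. Examples are the semialgebraic sets, the globally subanalytic sets, and their expansions by real powers [18].

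**Lemma 2.1** ([18, 19, 23])

(i) *In a definable family of subsets of $\mathbb R$, the number of connected components is bounded. A definable family of nonempty sets has a definable selection. A bounded definable function of one variable has a limit at $+\infty$.*

(ii) *Let $\mathcal R$ be polynomially bounded, and let $r:I\times[W_0,\infty)\to(0,\infty)$ be definable. There is a finite set $E\subset\mathbb R$ such that, for each $s\in I$, the quotient $r(s,W)/W^a$ has a finite positive limit as $W\to\infty$ for some $a\in E$.*

(iii) *If $\mathcal R$ is not polynomially bounded, then $\exp$ is definable.*

**Definition 1** An operator $A$ on $\mathcal H$ is *$\mathcal R$-tame* if
$$Ax=Mx+c+\partial f(x),\qquad f=\iota_V+\varphi\circ\Lambda\ \text{ proper}.$$
Here $M$ is angle-bounded, $c\in\mathcal H$, $V$ is a closed affine subspace, and $\Lambda:\mathcal H\to\mathbb R^d$ is bounded and linear. The function $\varphi:\mathbb R^d\to(-\infty,+\infty]$ is convex, lower semicontinuous and definable.

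For example, $F(x,y)=\langle Mx+c,y-x\rangle$ on $C=V\cap\Lambda^{-1}(Q)$ has $A_F=M+c+N_C$. This operator is $\mathcal R$-tame when $Q$ is closed, convex and definable.

For $Y\subset\mathbb R^d$, let $Y^+$ be the set of affine functions that are nonnegative on $Y$.

**Definition 2** A *ladder of length $L$* in $Y$ consists of $y_1,\dots,y_L\in Y$ and $h_1,\dots,h_L\in Y^+$ such that
$$|h_i(y_j)-(j-i)|\le1\qquad(1\le i\le j\le L).$$
The set $Y$ is *ladder-bounded* if the lengths of its ladders are bounded.

The graph of $e^{-t}$ is not ladder-bounded: take $y_j=(j,e^{-j})$ and $h_i(a,b)=a-i-1+e^ib$.

**Definition 3** Let $(z^*,n^*)\in Gra\,A$, and put $q(w)=\langle n-n^*,z-z^*\rangle$ for $w=(z,n)\in Gra\,A$. The operator $A$ is *modelled on $Y$ at $(z^*,n^*)$* if $q\ge0$ and there are a constant $K$, points $y_w\in Y$ and functions $h_w\in Y^+$ such that
$$|\langle n-n^*,z'-z^*\rangle+h_w(y_{w'})|\le K\big(q(w)+q(w')\big)\tag{1}$$
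for all $w=(z,n)$ and $w'=(z',n')$ in $Gra\,A$.

An angle-bounded linear operator is modelled on a single point, with $h_w=0$. For closed convex $Q\subset\mathbb R^d$ and $z^*\in Q$, the operator $N_Q$ is modelled on $Q$ at $(z^*,0)$, with $y_w=z$ and $h_w(y)=\langle n,z-y\rangle$.

**Lemma 2.2** *Let $A$ be $\mathcal R$-tame.*

(i) *At each point of its graph, $A$ is modelled on a definable set.*

(ii) *Let $0\in Az^*$ and $S=Id+\rho(J_A-Id)$ with $\rho>0$. Then $S$ is continuous and demicontractive, and $Id-S$ is modelled on a definable set at $(z^*,0)$.*

*Proof* Translate so that $z^*=0$. Then $V$ is a linear subspace.

(i) Every subgradient of $f$ is orthogonal to $V\cap\ker\Lambda$. On $V$ it therefore acts as $\langle a,\Lambda\,\cdot\rangle$ for some $a\in\mathbb R^d$. After subtracting an affine function from $\varphi$, we may assume that $f\ge f(0)=0$ and that $n-n^*=Mz+s$ with $s\in\partial f(z)$. Then $0\le f(z)\le\langle s,z\rangle$ and $q(w)=\langle Mz,z\rangle+\langle s,z\rangle$.

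Let $a$ represent $s$ on $V$, and put
$$Y=\{(y,\varphi(y)):y\in\Lambda(V),\ \varphi(y)<\infty\},$$
$$y_w=(\Lambda z,f(z)),\qquad h_w(y,\alpha)=\alpha-f(z)-\langle a,y-\Lambda z\rangle.$$
The set $Y$ is definable, and $h_w\in Y^+$ by the subgradient inequality. Moreover,
$$\langle s,z'\rangle+h_w(y_{w'})=f(z')-f(z)+\langle s,z\rangle\in[0,q(w)+q(w')].$$
Angle-boundedness controls the remaining term $\langle Mz,z'\rangle$.

(ii) Write $x=z+n$ with $n\in Az$. Then $x-Sx=\rho n$ and $\langle x-Sx,x\rangle=\rho(\langle n,z\rangle+\|n\|^2)$. This gives demicontractivity with $\kappa=\max\{0,1-2/\rho\}$. Since $\langle n,x'\rangle=\langle n,z'\rangle+\langle n,n'\rangle$, estimate (1) holds for $Id-S$ with the functions $\rho h_w$. Continuity follows from that of $J_A$. □

The next two lemmas exclude long ladders. We write $y^i$ for the coordinates of $y$ in a basis $(e_i)$.

**Lemma 2.3** *For all $d,k\ge1$ there are $L_0$ and $K\ge1$ with the following property. Given norms $N_1\le\dots\le N_{L_0}$ on a $d$-dimensional space, there are a basis $(e_i)$ and $k+1$ indices such that, for any two of these indices $s<t$,*
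$$\sum_i|y^i|N_s(e_i)\le KN_t(y)\quad\text{for all }y.\tag{2}$$

*Proof* The case $d=1$ is trivial. For $d>1$, fix a linear functional $f\ne0$ and apply the induction hypothesis to $\ker f$, retaining sufficiently many indices. This gives $e_1,\dots,e_{d-1}$ and a constant $K$. Let $v_t$ minimize $N_t$ on $\{f=1\}$, and put $a_t=N_t(v_t)$. Then $a_t$ is nondecreasing and $a_t|f(y)|\le N_t(y)$.

Colour each quadruple $t_1<t_2<t_3<t_4$ of retained indices by the set of $i<d$ for which
$$a_{t_3}/N_{t_1}(e_i)\le a_{t_4}/N_{t_2}(e_i).$$
Ramsey's theorem gives a homogeneous set, which we renumber $0,\dots,n$ with $n=3k$. Each sequence $r_{i,j}=a_{j+1}/N_{j-1}(e_i)$, $1\le j<n$, is then monotone in $j$.

Write $v_j=v_0+\sum_{i<d}c_{i,j}e_i$. Applying (2) in $\ker f$ to $v_{j+1}-v_j$ gives $|c_{i,j+1}-c_{i,j}|\le2Kr_{i,j}$. Put $c_i=c_{i,1}$ if $(r_{i,j})_j$ is nondecreasing, and $c_i=c_{i,n}$ otherwise. In both cases $|c_{i,j}-c_i|\le2Knr_{i,j}$ for $1\le j<n$. Thus $e_d=v_0+\sum_{i<d}c_ie_i$ satisfies
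$$N_{j-1}(e_d)\le K'a_{j+1},\qquad K'=1+2Knd.$$
Since $y^d=f(y)$, we obtain $|y^d|N_{j-1}(e_d)\le K'N_{j+1}(y)$. Applying (2) to $y-y^de_d\in\ker f$ now yields
$$\sum_{i\le d}|y^i|N_{j-2}(e_i)\le\big(K'+K(1+K')\big)N_{j+1}(y)\qquad(2\le j<n).$$
The indices $0,3,\dots,3k$ have the required property. □

**Lemma 2.4** *If $\mathcal R$ is polynomially bounded, then every definable set $Y$ is ladder-bounded.*

*Proof* Replace $Y$ by $Y\times\{1\}\subset\mathbb R^d$, so that affine functions on $Y$ are restrictions of linear ones. Let $\mathbf 1$ denote the last coordinate.

For a linear functional $p$, a basis $e$ and a number $W\ge1$, let $P(p,e,W)$ be the set of $s\in\mathbb R$ for which some $r\in(0,\infty)^d$ has both of the following properties:

(a) $p(y)\ge s$ for every $y\in Y$ with $\sum r_i|y^i|\le W$;

(b) $p(y)\le s+1/W$ for some $y\in Y$ with $\sum r_i|y^i|\le1$.

These sets form a definable family, so each has at most $n_0$ components for some $n_0$. Take $L_0$ and $K$ from Lemma 2.3 with $k=2n_0+2$. Suppose that $Y$ has ladders of every length.

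*Step 1. For each $W\ge1$, some $P(p,e,W)$ contains a subinterval of $[0,2]$ of length $1/(2L_0)$.*

Take a ladder of length $L=nL_0$, with $n$ large in terms of $W$. Put
$$p=h_1/L,\qquad g_l=h_{ln}/L-p+(l/L_0)\mathbf 1\qquad(1\le l\le L_0).$$
Then $|p(y_j)-j/L|\le2/L$ for all $j$, and $|g_l(y_j)|\le3/L$ for $j\ge ln$. Choose $\alpha>0$ with $\alpha\|y_j\|\le3/L$ for all $j$. The norms
$$N_l(y)=\max\{\alpha\|y\|,|g_1(y)|,\dots,|g_l(y)|\}$$
are nondecreasing in $l$. Using $h_{ln}\ge0$ on $Y$, we have
$$N_l(y_{ln})\le3/L,\qquad p\ge l/L_0-N_l\ \text{ on }Y.\tag{3}$$

Lemma 2.3 gives a basis $e$ and indices $l_0<\dots<l_k$. The norms $D_j(y)=\sum_i|y^i|N_{l_{j-1}}(e_i)$ satisfy $N_{l_{j-1}}\le D_j\le KN_{l_j}$. Consider the nonincreasing function
$$\phi_j(\tau)=\inf\{p(y):y\in Y,\ D_j(y)\le\tau\}.$$
By (3), for $3K/L\le\tau\le1/(4L_0)$ its values lie in
$$I_j=\big[(l_{j-1}-\tfrac14)/L_0,\ (l_j+\tfrac14)/L_0\big]\subset[0,2].$$
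For large $L$, this range of $\tau$ contains more than $2W$ consecutive intervals of the form $[\tau,W\tau]$. On one of them, $\phi_j(\tau)-\phi_j(W\tau)<1/W$. Hence $s_j=\phi_j(W\tau)$ belongs to $P(p,e,W)\cap I_j$, with $r_i=N_{l_{j-1}}(e_i)/\tau$.

The $n_0+1$ numbers $s_2,s_4,\dots,s_k$ are at least $1/(2L_0)$ apart, and two of them lie in the same component. This proves the claim.

*Step 2. The contradiction.*

By Lemma 2.1(i), we can choose $p$, $e$ and the interval definably in $W$, and the endpoints of the interval converge. So a fixed nondegenerate interval $I$ lies in $P(p(W),e(W),W)$ for all large $W$. Choose witnesses $r(s,W)$ definably for $s\in I$.

By Lemma 2.1(ii), there are $s<s'$ in $I$ such that $r_i(s,W)$ and $r_i(s',W)$ have the same exponent for every $i$. Thus $r_i(s',W)\le Wr_i(s,W)$ for large $W$. A point $y$ given by (b) for $s$ is then subject to (a) for $s'$. We obtain $s'\le s+1/W$ for all large $W$, which is false. □

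We next show that, without long ladders, small steps cannot accumulate into a large displacement. For a sequence $(x_k)$ put
$$\Psi(k,t)=\langle x_{k+1}-x_k,\ x_t-x_k\rangle.$$
Expanding squares gives, for $a\le b$ and any $t$,
$$2\sum_{k=a}^{b-1}\Psi(k,t)=\|x_t-x_a\|^2-\|x_t-x_b\|^2+\sum_{k=a}^{b-1}\|x_{k+1}-x_k\|^2.\tag{4}$$
A *chain over $Y$* is a sequence $x_0,\dots,x_T$ with weights $\omega_k>0$ such that, for some $y_t\in Y$ and $h_k\in Y^+$,
$$\|x_{k+1}-x_k\|^2\le\omega_k,\qquad|\Psi(k,t)-h_k(y_t)|\le\omega_k\qquad(k<t).\tag{5}$$

**Lemma 2.5** *Suppose that $Y\subset\mathbb R^d$ has no ladder of length $L\ge2$. Then every chain over $Y$ satisfies $\|x_T-x_0\|^2\le K\omega(0,T)$, where $K$ depends only on $d$ and $L$.*

*Proof* Say that a chain has *rank $r$* if, in addition,
$$|\Psi(k,t)-g_k(z_t)|\le\omega_k\qquad(k<t)\tag{6}$$
for points $z_t$ of an $r$-dimensional affine space and affine functions $g_k$ on it. No sign condition is imposed on $g_k$. Every chain has rank $d$. Rank is preserved by rescaling, by enlarging the weights and by passing to a consecutive subchain.

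We prove by induction that a chain of rank $r$ has squared diameter at most $K_r\omega(0,T)$. Because of subchains, it suffices to bound $\|x_T-x_0\|^2$. For $r=0$ we have $\Psi(k,T)\le\Psi(k,k+1)+2\omega_k\le3\omega_k$, so (4) gives $K_0=6$.

Let $r\ge1$ and $K=K_{r-1}\ge1$. Suppose that a chain of rank $r$ satisfies $\omega(0,T)<\frac\varepsilon2\|x_T-x_0\|^2$. We derive a contradiction when $\varepsilon$ is small in terms of $K$ and $L$. This gives $K_r=2/\varepsilon$.

*Step 1. Choice of a scale.*

Put $\mu_k=\Psi(k,T)+\omega_k$, which is nonnegative by (5). By (4), the function $t\mapsto\varepsilon\mu(0,t)-\omega(0,t)$ is positive at $T$, and it vanishes at $0$. Discard the points preceding a minimizer of this function and renumber. We then have
$$\omega(0,t)\le\varepsilon\mu(0,t)\quad\text{for all }t.$$
In particular $\mu_0>0$, and (4) gives $\mu(0,T)\le\|x_T-x_0\|^2$.

Let $c\ge1$ be the first index with $\|x_c-x_0\|^2\ge\mu(0,c)/36$. Rescale so that $\mu(0,c)=1$. Then $\omega(0,c)\le\varepsilon$, so all steps before $c$ have length at most $\sqrt\varepsilon$. Let $b$ be the first index with $\mu(0,b)\ge1/9$. The minimality of $b$ and $c$ gives
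$$\|x_b-x_0\|\le\tfrac1{18}+\sqrt\varepsilon\le\tfrac1{12},\qquad\tfrac16\le\|x_c-x_0\|\le\tfrac16+\sqrt\varepsilon.$$
Hence $b<c$ and $\|x_c-x_b\|\ge1/12$. For $k<c$ put $\mu'_k=\Psi(k,c)+\omega_k\ge0$. By (4), $\mu'(0,c)\le1/36$.

*Step 2. Elimination of one dimension.*

Let $u_k$ be the linear part of $g_k$, and put
$$v=z_T-z_c,\qquad U=\sum_{k<b}u_k,\qquad\nu_k=|u_k(v)|.$$
By (6), $|u_k(v)-(\mu_k-\mu_k')|\le2\omega_k$ for $k<c$. Consequently
$$U(v)\ge\tfrac19-\tfrac1{36}-2\varepsilon\ge\tfrac1{13},\qquad\nu(0,c)\le2.$$
For $s,t\ge b$, summing (6) over $k<b$ gives
$$|U(z_t-z_s)|\le|\langle x_b-x_0,x_t-x_s\rangle|+2\varepsilon\le\tfrac1{12}\|x_t-x_s\|+2\varepsilon.$$

Take $b\le s<s'\le c$, and let $D$ be the diameter of $\{x_s,\dots,x_{s'}\}$. The points
$$z_t'=z_t-\frac{U(z_t-z_s)}{U(v)}\,v\qquad(s\le t\le s')$$
lie in an affine hyperplane, and $|g_k(z_t)-g_k(z_t')|\le\nu_k(2D+26\varepsilon)$. So this subchain has rank $r-1$ for the weights $\omega_k+\nu_k(2D+26\varepsilon)$. The induction hypothesis gives $D^2\le K(2D\nu(s,s')+53\varepsilon)$. Therefore
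$$\|x_{s'}-x_s\|\le2K\nu(s,s')+\sqrt{53K\varepsilon}.\tag{7}$$

*Step 3. An almost straight piece.*

Let $\theta>0$ be small in terms of $L$. Choose an integer $n\ge288(32K)^2/\theta$ and put $N=L^n$. We require $\sqrt{53K\varepsilon}\le8K/N$.

Starting at $b$, mark successively the first index up to $c$ whose point is at distance at least $16K/N$ from the last marked point. By (7), each completed segment has $\nu$-mass at least $4/N$. There are thus at most $N/2$ such segments. Appending copies of $c$, we obtain $b=t_0\le\dots\le t_N=c$ with
$$\|x_{t_j}-x_{t_{j-1}}\|\le32K/N.$$

At level $i\in\{0,\dots,n\}$, group these $N$ segments into $L^i$ equal consecutive blocks. The *velocity* of a block is $L^i$ times its displacement. It is the mean of the velocities of its $L$ children. Let $E_i$ be the mean squared norm of the velocities at level $i$. Then $E_{i+1}-E_i$ is the mean, over blocks of level $i$, of the variance of their children's velocities. Moreover,
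$$\tfrac1{144}\le E_0\le\dots\le E_n\le(32K)^2.$$
Some $i<n$ therefore has $E_{i+1}-E_i\le\theta/288$. By averaging, some block of level $i$, with velocity $V$ and variance $\sigma^2$, satisfies $\sigma^2+\theta/288\le\theta\|V\|^2$.

Let $s_0\le\dots\le s_L$ be the endpoints of its children, and put $e=V/L^{i+1}$. Then
$$\|e\|\ge\frac1{17N},\qquad\|x_{s_j}-x_{s_{j-1}}-e\|\le\sqrt{L\theta}\,\|e\|.\tag{8}$$

*Step 4. A ladder.*

For $1\le i\le L$ put $H_i=\|e\|^{-2}\sum_{s_{i-1}\le k<s_i}h_k\in Y^+$. For $i\le j$, (4) and (5) give
$$\left|H_i(y_{s_j})-\frac{\|x_{s_j}-x_{s_{i-1}}\|^2-\|x_{s_j}-x_{s_i}\|^2}{2\|e\|^2}\right|\le\tfrac32\varepsilon(17N)^2.$$
By (8), the fraction is within $1/4$ of $j-i+\frac12$ when $\theta$ is small in terms of $L$. With $\theta$ and $N$ fixed, the right-hand side is at most $1/4$ for small $\varepsilon$. The points $y_{s_j}$ and the functions $H_i$ then form a ladder of length $L$, a contradiction. □

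For an algorithm, the error in (5) depends on both indices. The last lemma removes this difficulty.

**Lemma 2.6** *Let $Y$ be ladder-bounded. Suppose that $\omega_k>0$, $y_t\in Y$ and $h_k\in Y^+$ satisfy*
$$\|x_{k+1}-x_k\|^2\le\omega_k,\qquad|\Psi(k,t)-h_k(y_t)|\le\omega_k+\omega_t\quad\text{for all }k,t.\tag{9}$$
*Then $\|x_t-x_s\|^2\le K\omega(s,t)$ for all $s<t$, where $K$ depends only on $Y$.*

*Proof* Let $s=r_0<\dots<r_n$ be the indices $r\in[s,t)$ with $\omega_r=\min_{s\le k\le r}\omega_k$, and put $r_{n+1}=t$. For $r_j\le k<r_{j+1}$ we have $\omega_{r_j}\le\omega_k$, and so $\Psi(k,r_j)\ge-2\omega_k$. Identity (4) gives
$$\|x_{r_{j+1}}-x_{r_j}\|^2\le5\omega(r_j,r_{j+1})\qquad(0\le j\le n).\tag{10}$$

For $j<l\le n$, the same identity gives
$$\langle x_{r_{j+1}}-x_{r_j},x_{r_l}-x_{r_j}\rangle=\sum_k\Psi(k,r_l)+\tfrac12\|x_{r_{j+1}}-x_{r_j}\|^2-\tfrac12\sum_k\|x_{k+1}-x_k\|^2,$$
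where the sums run over $r_j\le k<r_{j+1}$. For these $k$ we have $\omega_{r_l}\le\omega_k$. Hence the left-hand side differs from $\sum_kh_k(y_{r_l})$ by at most $5\omega(r_j,r_{j+1})$.

Thus $x_{r_0},\dots,x_{r_n}$ is a chain over $Y$ with weights $5\omega(r_j,r_{j+1})$. Apply Lemma 2.5 to it, and apply (10) to the last segment. □

## 3 Algorithm and convergence analysis

Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex sets. We work under the following hypotheses.

(H1) $F_1$ and $F_2$ are standard bifunctions on $C$ and $Q$.

(H2) $\hbar:\mathcal H_1\to\mathcal H_2$ is bounded and linear.

(H3) $\mathcal A$ is maximal monotone and $\mathcal B$ is $\gamma$-ism on $\mathcal H_1$.

(H4) $S_1,\dots,S_N:\mathcal H_1\to\mathcal H_1$ are continuous and $\kappa$-demicontractive.

(H5) The set $\Gamma=zer(\mathcal A+\mathcal B)\cap EP(F_1)\cap\hbar^{-1}(EP(F_2))\cap\bigcap_iFix(S_i)$ is nonempty.

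The following is the first algorithm of [1], with the order of the $S_i$ made explicit.

---

**Algorithm 1** Inertial forward–backward splitting

**Initialization:** Take $x_0,x_1\in\mathcal H_1$ and $\delta>0$ with $\delta\|\hbar\|^2<2$. Take indices $i(k)$ such that, for some $p$, every $p$ consecutive terms include all of $1,\dots,N$.

**Iterative steps:** For $k\ge1$, choose $\Theta_k\ge0$ and compute
$$\begin{cases}b_k=x_k+\Theta_k(x_k-x_{k-1}),\\ \ell_k=T^{F_1}_{u_k}\big(b_k-\delta\hbar^*(Id-T^{F_2}_{u_k})\hbar b_k\big),\\ w_k=(1-\beta_k)\ell_k+\beta_kS_{i(k)}\ell_k,\\ v_k=J_{m_k\mathcal A}(w_k-m_k\mathcal Bw_k),\\ x_{k+1}=\lambda_kw_k+(1-\lambda_k)v_k.\end{cases}$$

---

The parameters satisfy the following conditions.

(C1) $\sum_k\Theta_k\|x_k-x_{k-1}\|\le\sigma<\infty$.

(C2) $0<\inf\beta_k\le\sup\beta_k<1-\kappa$.

(C3) $\lambda_k\ge0$ and $\sup\lambda_k<1$.

(C4) $0<\inf u_k\le\sup u_k<\infty$.

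(C5) $0<\inf m_k\le\sup m_k<2\gamma$.

The continuity in (H4) and the upper bound in (C4) are not assumed in [1].

Fix $\hat x\in\Gamma$. In the proofs we translate both spaces so that $\hat x=0$. We also move the constant $\mathcal B\hat x$ from $\mathcal B$ to $\mathcal A$, which leaves the iteration unchanged. Then $\mathcal B0=0\in\mathcal A0$.

Put $e_k=b_k-x_k$, $\zeta_k=T^{F_2}_{u_k}\hbar b_k$ and $a_k=b_k-\delta\hbar^*(\hbar b_k-\zeta_k)$. Step $k$ produces five graph points $(z_{j,k},n_{j,k})$ with coefficients $c_{j,k}$:

| $j$ | operator | $z_{j,k}$ | $n_{j,k}$ | $c_{j,k}$ |
|---|---|---|---|---|
| 1 | $A_{F_2}$ | $\zeta_k$ | $(\hbar b_k-\zeta_k)/u_k$ | $\delta u_k$ |
| 2 | $A_{F_1}$ | $\ell_k$ | $(a_k-\ell_k)/u_k$ | $u_k$ |
| 3 | $Id-S_{i(k)}$ | $\ell_k$ | $\ell_k-S_{i(k)}\ell_k$ | $\beta_k$ |
| 4 | $\mathcal B$ | $w_k$ | $\mathcal Bw_k$ | $(1-\lambda_k)m_k$ |
| 5 | $\mathcal A$ | $v_k$ | $(w_k-v_k)/m_k-\mathcal Bw_k$ | $(1-\lambda_k)m_k$ |

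With $\hbar_1=\hbar$ and $\hbar_j=Id$ for $j>1$, we have
$$x_{k+1}-x_k=e_k-\sum_jc_{j,k}\hbar_j^*n_{j,k}.\tag{11}$$
Put $q_{j,k}=\langle n_{j,k},z_{j,k}\rangle\ge0$ and $\eta_k=\sum_j(q_{j,k}+\|n_{j,k}\|^2)$.

**Lemma 3.1** *Assume (H1)–(H5) and (C1)–(C5), and put $R=\|x_1\|+\sigma$. Then $\|x_k\|\le R$, $\|w_k\|\le R$, and*
$$\sum_k\eta_k\le KR^2,\qquad\|x_{k+1}-x_k\|^2+\sum_j\|z_{j,k}-\hbar_jx_k\|^2\le K(\eta_k+\|e_k\|^2).$$
*The constant $K$ depends only on $\delta,\|\hbar\|,\gamma,\kappa$ and the bounds in (C2)–(C5).*

*Proof* We omit the index $k$. We have $\|n_3\|^2\le2q_3/(1-\kappa)$ and $\|n_4\|^2\le q_4/\gamma$. Expanding squares gives
$$\begin{aligned}\|a\|^2&\le\|b\|^2-2\delta uq_1-\delta(2-\delta\|\hbar\|^2)u^2\|n_1\|^2,\\ \|\ell\|^2&=\|a\|^2-2uq_2-u^2\|n_2\|^2,\\ \|w\|^2&\le\|\ell\|^2-2\beta\big(1-\tfrac{\beta}{1-\kappa}\big)q_3,\\ \|v\|^2&\le\|w\|^2-2mq_5-\big(2mq_4-2m\sqrt{q_4/\gamma}\,\|w-v\|+\|w-v\|^2\big).\end{aligned}$$
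By (C5), the last bracket is a uniformly positive definite form in $(\sqrt{q_4},\|w-v\|)$. Also $\|n_5\|\le\|w-v\|/m+\|n_4\|$. Convexity and (C3) now give
$$\|x_{k+1}\|^2\le\|b_k\|^2-c\,\eta_k$$
for some $c>0$. Since $\|b_k\|\le\|x_k\|+\|e_k\|$, the vectors $x_k,b_k,w_k$ have norm at most $R$. Summation gives $c\sum\eta_k\le\|x_1\|^2+2R\sigma\le3R^2$.

Finally, each difference in the last assertion is a sum of uniformly bounded linear images of $e_k$ and the $n_{j,k}$. □

**Theorem 3.2** *Assume (H1)–(H5) and (C1)–(C5), and let $\hat x\in\Gamma$. Suppose that the following operators are modelled, at the indicated points, on sets whose Cartesian product $Y$ is ladder-bounded:*

- *$A_{F_2}$ at $(\hbar\hat x,0)$;*
- *$A_{F_1}$ and each $Id-S_i$ at $(\hat x,0)$;*
- *$\mathcal B$ at $(\hat x,\mathcal B\hat x)$ and $\mathcal A$ at $(\hat x,-\mathcal B\hat x)$.*

*Then the sequence $(x_k)$ of Algorithm 1 converges strongly to a point of $\Gamma$. Moreover,*
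$$\sup_{t_1<t_2<\cdots}\ \sum_j\|x_{t_{j+1}}-x_{t_j}\|^2<\infty.\tag{12}$$

*Proof* *Step 1. Verification of (9).*

At step $k$ we attach one graph point to each of the $N+4$ operators. For the operators in the table we use the points listed there. For $Id-S_i$ with $i\ne i(k)$ we use the point produced at the next step that visits $S_i$, with coefficient zero. We keep the notation $(z_{j,k},n_{j,k})$, so that (11) remains valid. Put
$$\tilde\omega_k=2^{-k}+\sum_{l=k}^{k+p-1}(\eta_l+\|e_l\|).$$
By Lemma 3.1, this sequence is summable and
$$\|x_{k+1}-x_k\|^2+q_{j,k}+\|n_{j,k}\|^2+\|z_{j,k}-\hbar_jx_k\|^2=O(\tilde\omega_k).$$

Let $y_{j,k}$ and $h_{j,k}$ be the objects that Definition 3 attaches to $(z_{j,k},n_{j,k})$. By (1) and the Cauchy–Schwarz inequality, uniformly in $k$ and $t$,
$$-\langle n_{j,k},\hbar_jx_t\rangle=h_{j,k}(y_{j,t})+O(\tilde\omega_k+\tilde\omega_t),\qquad\langle n_{j,k},\hbar_jx_k\rangle=O(\tilde\omega_k).$$
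Also $|\langle e_k,x_t-x_k\rangle|\le2R\|e_k\|$.

Put $y_t=(y_{j,t})_j\in Y$, and let $h_k\in Y^+$ be the sum of the functions $c_{j,k}h_{j,k}$, each acting on its own factor. Then (11) gives (9), with $\omega_k$ a fixed multiple of $\tilde\omega_k$.

*Step 2. Convergence.*

Lemma 2.6 gives $\|x_t-x_s\|^2\le K\omega(s,t)$. This proves (12) and shows that $(x_k)$ converges strongly to some $\bar x$.

*Step 3. Identification of the limit.*

For every $j$ we have $z_{j,k}\to\hbar_j\bar x$ and $n_{j,k}\to0$. All $N+4$ operators have closed graphs, so $\hbar_j\bar x$ is a zero of the $j$th operator. Hence $\bar x\in\Gamma$. □

We call the problem *$\mathcal R$-tame* if $A_{F_1},A_{F_2},\mathcal A,\mathcal B$ are $\mathcal R$-tame and each $S_i$ equals $Id+\rho_i(J_{A_i}-Id)$, with $\rho_i>0$ and $A_i$ $\mathcal R$-tame. The data of [1, Example 4.1] have this form: there $A_i=N_{(-\infty,0]}$ and $\rho_i=1+1/i$.

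**Theorem 3.3** *Let $\mathcal R$ be polynomially bounded. For every $\mathcal R$-tame problem, under (H1)–(H5) and (C1)–(C5), Algorithm 1 converges strongly to a point of $\Gamma$ and satisfies (12).*

*Proof* By Lemma 2.2, the operators are modelled on definable sets. Their product is definable, and hence ladder-bounded by Lemma 2.4. Apply Theorem 3.2. □

## 4 Counterexamples and results

We first give an explicit problem on which Algorithm 1 converges only weakly.

**Example 4.1** Let $\mathcal H_1=L^2(1,\infty)$ and $\mathcal H_2=\mathbb R^3$, and put
$$(\mathcal Bx)(s)=e^{-s^2}x(s),\qquad\hbar x=\Big(\int_1^\infty\frac{3x(s)}{s^2}\,ds,\ \int_1^\infty\frac{x(s)}s\,ds,\ \int_1^\infty5e^{-s}x(s)\,ds\Big),$$
$$\mathcal K=\operatorname{cl}\{y\in\mathbb R^3:y_1>0,\ y_3\ge y_1e^{-y_2/y_1}\}.$$
Up to signs and the order of coordinates, $\mathcal K$ is the exponential cone. Let $C=\mathcal H_1$, $F_1=0$, $F_2=0$, $N=1$, $S_1=Id$, $\kappa=0$ and $\gamma=1$. Impose the constraint $\hbar x\in\mathcal K$ in either of two ways:

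(a) $Q=\mathcal K$ and $\mathcal A=0$;

(b) $Q=\mathbb R^3$ and $\mathcal A=N_{\hbar^{-1}(\mathcal K)}$.

Then $\Gamma=\{0\}$. *Fix an admissible $\delta$, parameters satisfying (C2)–(C5), and $\sigma\ge0$. There is a starting point $x_0=x_1$ such that, whenever (C1) holds with this $\sigma$, the sequence $(x_k)$ converges weakly to $0$ and has no strongly convergent subsequence.*

*Proof* Below, $K$ denotes constants independent of $x_1$ and $\tau$. Put $R=\|x_1\|+\sigma$ and
$$\xi_k^2=\langle\mathcal Bx_k,x_k\rangle+\operatorname{dist}(\hbar x_k,\mathcal K)^2.$$
Lemma 3.1 gives $\sum\xi_k^2\le KR^2$. Since $(x_k)$ is bounded and $\mathcal B$ is positive and injective, $x_k\rightharpoonup0$.

*Step 1. A feasible curve.*

For $\tau\ge6$ let $p_\tau(s)=\sqrt\tau\,(s-\tau)_+/s^2$. Then $\|p_\tau\|^2=1/3$, and $p_\tau\rightharpoonup0$ as $\tau\to\infty$. The first two coordinates of $\hbar p_\tau$ are $\tau^{-3/2}/2$ and $\tau^{-1/2}/2$. By Jensen's inequality, the third satisfies
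$$5\sqrt\tau e^{-\tau}\int_0^\infty\frac{re^{-r}}{(\tau+r)^2}\,dr\ge\frac{5\sqrt\tau e^{-\tau}}{(\tau+2)^2}\ge\tfrac12\tau^{-3/2}e^{-\tau}.$$
Hence $\hbar p_\tau\in\mathcal K$. Normal vectors to a convex cone lie in its polar cone, so (11) gives
$$\langle x_{k+1}-x_k,p_\tau\rangle\ge-\|e_k\|-2Re^{-\tau^2}.\tag{13}$$

*Step 2. The derivative of the curve.*

The curve is locally absolutely continuous, with
$$\dot p_\tau(s)=\frac{s^{-1}-3\tau s^{-2}}{2\sqrt\tau}\,1_{s>\tau}.$$
Since $e^t\ge1+t$, the vector $(-a-1,1,e^a)$ has nonnegative inner product with every point of $\mathcal K$, for each real $a$. Let $g_\tau$ be this vector for $a=\tau-\log\tau$. Put $r_\tau=\dot p_\tau-\hbar^*g_\tau/(2\sqrt\tau)$. Explicitly,
$$-2\sqrt\tau\,r_\tau(s)=(s^{-1}-3\tau s^{-2})1_{s\le\tau}+3(\log\tau-1)s^{-2}+5\tau^{-1}e^{\tau-s}.$$
Each term on the right has norm $O(1/\tau)$ in $L^2(\tau-3,\infty)$. Therefore
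$$\|r_\tau1_{s>\tau-3}\|\le K\tau^{-3/2},\qquad\|r_\tau\|+\|g_\tau\|\le Ke^\tau.$$
Also $\|x_k1_{s\le\tau-3}\|\le e^{(\tau-3)^2/2}\xi_k$ and $\langle\hbar x_k,g_\tau\rangle\ge-\|g_\tau\|\xi_k$. Combining these estimates gives
$$\langle x_k,\dot p_\tau\rangle\ge-Ke^{\tau+(\tau-3)^2/2}\xi_k-KR\tau^{-3/2}.\tag{14}$$

*Step 3. The iterates follow the curve.*

Take $\tau_1\ge6$, and put $\tau_{k+1}=\tau_k+d_k$ with $d_k=e^{\tau_k-\tau_k^2}\le1$. Then $\tau_k\to\infty$, and
$$\sum_ke^{-\tau_k^2}=\sum_kd_ke^{-\tau_k}\le e^{1-\tau_1},\qquad\sum_kd_k^2e^{2\tau_k+(\tau_k-2)^2}=e^4\sum_kd_ke^{-\tau_k}\le e^{5-\tau_1}.$$
Apply (13) at $\tau_{k+1}$, integrate (14) over $[\tau_k,\tau_{k+1}]$, and sum over $k$. The Cauchy–Schwarz inequality yields
$$\langle x_k,p_{\tau_k}\rangle\ge\langle x_1,p_{\tau_1}\rangle-\sigma-KR\tau_1^{-1/2}\quad\text{for all }k.$$
Take $x_1=6(\sigma+1)p_{\tau_1}$. Then $R$ does not depend on $\tau_1$, and the right-hand side is at least $1$ for large $\tau_1$. Since $p_{\tau_k}\rightharpoonup0$, no subsequence of $(x_k)$ converges strongly. □

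**Theorem 4.2** *For an o-minimal expansion $\mathcal R$ of the real field, the following are equivalent.*

(a) *$\mathcal R$ is polynomially bounded.*

(b) *Every definable set is ladder-bounded.*

(c) *Under (H1)–(H5) and (C1)–(C5), Algorithm 1 converges strongly for every $\mathcal R$-tame problem and all starting points.*

*Proof* Lemma 2.4 shows that (a) implies (b). Lemma 2.2 and Theorem 3.2 show that (b) implies (c). If (a) fails, then $\mathcal K$ is definable by Lemma 2.1(iii). Example 4.1, with $\Theta_k=0$, is then an $\mathcal R$-tame problem that violates (c). □

Ladders are the exact obstruction even for cones that are not definable.

**Theorem 4.3** *For a closed convex cone $\mathcal K\subset\mathbb R^d$, the following are equivalent.*

(a) *Every Cartesian power $\mathcal K^n$ is ladder-bounded.*

(b) *The sequence*
$$x_{k+1}=(Id-\mathcal B)\big(x_k-\delta\hbar^*(Id-P_{\mathcal K^n})\hbar x_k\big)\tag{15}$$
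*converges strongly for every $n$, every Hilbert space $\mathcal H$, every bounded linear $\hbar:\mathcal H\to\mathbb R^{dn}$, every self-adjoint $\mathcal B$ with $0\le\mathcal B\le Id$, every $\delta>0$ with $\delta\|\hbar\|^2<2$, and every $x_1$.*

*Proof* Iteration (15) is an instance of Algorithm 1 with $0\in\Gamma$. By the examples after Definition 3, Theorem 3.2 shows that (a) implies (b).

Suppose that (a) fails. After replacing $\mathcal K$ by a power, we may assume that it has ladders of every length. We construct a counterexample for $\mathcal K^2$.

*Step 1. The measurements.*

In a ladder in a cone, the linear part of $h_i$ is nonnegative on the cone, and $0\le h_i(0)\le h_i(y_i)\le1$. We drop these constants, select indices from a long ladder, and rescale. In this way $h_i(y_j)$ approximates $t_j-t_i$, for $i\le j$, to any accuracy, for any prescribed finite increasing list $(t_j)$.

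Now $\sin(\theta'-\theta)=\cos\theta\cos\theta'(\tan\theta'-\tan\theta)$. After centring the angles, the same approximation is therefore possible for $\sin(\theta_j-\theta_i)$, whenever the increasing angles $\theta_j$ span less than $\pi$.

For $n\ge1$ put $\theta_{n,-1}=-\pi/2$ and $\theta_{n,j}=2^{-n-1}\pi j$ for $0\le j<2^n$. Choose $y_{n,j}\in\mathcal K$ and linear $h_{n,j}\in\mathcal K^+$ with
$$|h_{n,j}(y_{n,l})-\sin(\theta_{n,l}-\theta_{n,j})|\le32^{-n}\qquad(j\le l).\tag{16}$$

Let $\mathcal H$ have an orthonormal basis consisting of vectors $a_n$ and $f_{n,j}$, where $n\ge1$ and $0\le j<2^n$. Put
$$p_{n,j}=\cos\theta_{n,j}\,a_n+\sin\theta_{n,j}\,a_{n+1}+4^{-n}f_{n,j}.$$
List these vectors lexicographically as $p_1,p_2,\dots$. Then $1\le\|p_i\|\le2$ and $p_i\rightharpoonup0$. Let $V_i$ be the closed span of $\{p_l:l\ge i\}$, and put $V_0=\mathcal H$.

Define $\hbar a_n=0$ and $\hbar f_{n,j}=4^n\varepsilon_ny_{n,j}$. The latter vector is placed in the first factor of $\mathbb R^d\times\mathbb R^d$ for odd $n$, and in the second for even $n$. Choose the numbers $\varepsilon_n>0$ successively so small that $\hbar$ is bounded and
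$$\varepsilon_n^{-1}\max_j\|h_{n,j}\|\sum_{n'>n}\sum_l\|\hbar f_{n',l}\|\le4^{-n}\quad\text{for all }n.\tag{17}$$
Note that $\hbar p_i\in\mathcal K^2$.

*Step 2. An inequality for the increments.*

Let $p_i=p_{n,j}$, and put $t_i=-\sin\theta_{n,j}\,a_n+\cos\theta_{n,j}\,a_{n+1}$. Then $p_{i+1}-p_i=2^{-n-1}\pi t_i+O(4^{-n})$.

For $x\in V_i$ put $\alpha_{n',l}=4^{n'}\langle x,f_{n',l}\rangle$. These coefficients vanish before position $(n,j)$. By linearity and continuity,
$$\langle x,t_i\rangle=\sum_{l\ge j}\alpha_{n,l}\sin(\theta_{n,l}-\theta_{n,j})+\cos\theta_{n,j}\sum_{l\ge0}\alpha_{n+1,l}\sin(\theta_{n+1,l}-\theta_{n+1,-1}).$$
Let $g_i$ act as $h_{n,j}/\varepsilon_n$ on the factor used at stage $n$, and as $\cos\theta_{n,j}\,h_{n+1,-1}/\varepsilon_{n+1}$ on the other factor. Then $g_i\ge0$ on $\mathcal K^2$. By (16) and (17),
$$|\langle x,t_i\rangle-g_i(\hbar x)|\le4^{1-n}\|x\|\qquad(x\in V_i).$$
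Apply this to $P_{V_i}x$ for arbitrary $x\in\mathcal H$. We obtain constants $K_i$ and $\rho_i=O(4^{-n})$ such that
$$\langle x,p_{i+1}-p_i\rangle\ge-K_i\big(\operatorname{dist}(\hbar x,\mathcal K^2)+\operatorname{dist}(x,V_i)\big)-\rho_i\|x\|.\tag{18}$$
Stage $n$ has $2^n$ indices, so $\sum\rho_i<\infty$.

*Step 3. The quadratic term.*

Fix an admissible $\delta$. By Lemma 3.1 there is $R$, independent of $\mathcal B$, such that every orbit of (15) with $\|x_1\|\le2$ satisfies $\|x_k\|\le2$ and $\sum\xi_k^2\le R^2$. Here $\xi_k^2=\langle\mathcal Bx_k,x_k\rangle+\operatorname{dist}(\hbar x_k,\mathcal K^2)^2$.

Put $T_0=\chi_0=1$. Choose alternately integers $T_i>T_{i-1}$ and numbers $\chi_i>0$ with
$$\frac{2K_iR}{\sqrt{\chi_{i-1}(T_i-T_{i-1})}}\le2^{-i},\qquad\chi_i\le\min\{\chi_{i-1},2^{-i}/T_i\}.$$
Define $\mathcal B=\sum_{i\ge0}\chi_i(P_{V_i}-P_{V_{i+1}})$. Then $0\le\mathcal B\le Id$, $\|\mathcal Bp_i\|\le2\chi_i$ and $\chi_{i-1}\operatorname{dist}(x,V_i)^2\le\langle\mathcal Bx,x\rangle$.

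Each orbit as above has an index $k_i\in(T_{i-1},T_i]$ with $\xi_{k_i}\le R/\sqrt{T_i-T_{i-1}}$. By (18),
$$\langle x_{k_i},p_{i+1}-p_i\rangle\ge-2^{-i}-2\rho_i.$$
Since $\hbar p_i\in\mathcal K^2$, one iteration decreases $\langle x_k,p_i\rangle$ by at most $4\chi_i$. Its total decrease up to time $T_i$ is thus at most $4\cdot2^{-i}$.

Choose $i_0$ with $\sum_{i\ge i_0}(5\cdot2^{-i}+2\rho_i)\le1/2$, and start at $x_1=p_{i_0}$. Telescoping gives $\langle x_{k_i},p_i\rangle\ge1/2$ for all $i\ge i_0$. Since $p_i\rightharpoonup0$, the sequence $(x_k)$ does not converge strongly. □

## 5 Applications

In this section $\mathcal R$ is polynomially bounded. A *tame set* is a nonempty set $V\cap\Lambda^{-1}(Q_0)$, where $V$ is a closed affine subspace, $\Lambda$ is a bounded linear map into some $\mathbb R^d$, and $Q_0$ is closed, convex and definable. For example, one may impose arbitrarily many continuous linear equations, together with finitely many linear matrix inequalities and second-order cone constraints of finite size.

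### 5.1 Split feasibility problems

**Corollary 5.1**

(i) *Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be tame sets with $C\cap\hbar^{-1}(Q)\ne\emptyset$. Let $\delta>0$ satisfy $\delta\|\hbar\|^2<2$. Then*
$$x_{k+1}=P_C\big(x_k-\delta\hbar^*(Id-P_Q)\hbar x_k\big)$$
*converges strongly to a point of $C\cap\hbar^{-1}(Q)$.*

(ii) *Cyclic projections onto finitely many tame sets with a common point converge strongly to a common point.*

*Proof* Apply Theorem 3.3 with $\Theta_k=0$ and all unused data trivial. In (i) take the zero bifunctions on $C$ and $Q$. In (ii) take $S_i=2P_{C_i}-Id$ and $\beta_k=1/2$. □

Part (ii) contains Halperin's theorem. It becomes false once the exponential cone is allowed. With the data of Example 4.1, project in $\mathcal H_1\times\mathcal H_1$ successively onto
$$\{((Id-\mathcal B)^{1/2}x,\mathcal B^{1/2}x):x\in\mathcal H_1\},\qquad\mathcal H_1\times\{0\},\qquad\hbar^{-1}(\mathcal K)\times\mathcal H_1.$$
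The first two sets are closed subspaces. One cycle sends $(x,0)$ to $(P_{\hbar^{-1}(\mathcal K)}(x-\mathcal Bx),0)$. This is version (b) of the example with $\Theta_k=\lambda_k=0$ and $m_k=1$.

### 5.2 Monotone variational inequality problems

Taking $\mathcal A=N_C$ and $\mathcal B=M+c$ in Theorem 3.3 gives the following result.

**Corollary 5.2** *Let $C$ be a tame set, and let $M$ be angle-bounded and $\gamma$-ism. Suppose that some $x\in C$ satisfies $\langle Mx+c,y-x\rangle\ge0$ for all $y\in C$. Under (C1) and (C5), the iteration*
$$b_k=x_k+\Theta_k(x_k-x_{k-1}),\qquad x_{k+1}=P_C\big(b_k-m_k(Mb_k+c)\big)$$
*converges strongly to such a point.*

### 5.3 Convex minimization problems

Taking $\mathcal A=\partial f$ and $\mathcal Bx=T^*(Tx-y)$ gives strong convergence of the proximal Landweber method.

**Corollary 5.3** *Let $T\ne0$ be a bounded linear operator between Hilbert spaces, and let $f=\iota_V+\varphi\circ\Lambda$ be as in Definition 1. Suppose that $\frac12\|Tx-y\|^2+f(x)$ has a minimizer. Under (C1) and (C5) with $\gamma=\|T\|^{-2}$, the iteration*
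$$b_k=x_k+\Theta_k(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_{m_kf}\big(b_k-m_kT^*(Tb_k-y)\big)$$
*converges strongly to a minimizer.*

The range of $T$ need not be closed. By Example 4.1, the conclusion fails when $T$ is multiplication by $e^{-s^2/2}$, $y=0$ and $f=\iota_{\mathcal K}\circ\hbar$.

## 6 Conclusions

We have considered problems with angle-bounded linear parts and convex nonlinearities that act on finitely many measurements. For these problems, under the stated parameter conditions, inertial forward–backward splitting converges strongly without a shrinking projection step if the nonlinearities are definable in a polynomially bounded o-minimal structure. Every other o-minimal structure contains a counterexample, given by one exponential cone constraint. Our results give no rate of norm convergence, and they do not identify the limit as the solution nearest to the starting point. A hybrid step remains useful when that particular solution is wanted.
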